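# Root *n* estimates of density derivative functionals and other convex functionals at tame densities

Claude

*Autonomous unpublished manuscript*

**Abstract** The information bound for the integrated derivative functionals of order $2m$ of a $d$-dimensional density $f$ involves $2m$ derivatives, yet root $n$ estimation over smoothness classes requires $2m+d/4$. We study this gap when $f$ is tame, meaning that it is definable in an o-minimal structure and satisfies a weak moment condition. The usual densities given by formulas are tame, whatever the shape of their singularities. For every nonnegative convex functional we construct one estimate. At every tame density where the functional is finite, its error is within a factor $n^{\varepsilon}$ of the larger of $n^{-1/2}$ and a local minimax lower bound. For the derivative functionals, suppose that $f$ is bounded and tame and that the envelope of its Taylor remainders of order $2m$ has a finite $q$th moment under $f$. The error is then $O_p(n^{-1+1/q+\varepsilon})$ if $1<q\le2$, and the estimate is asymptotically efficient if $q>2$. If $f$ is also globally subanalytic, $q=2$ suffices for efficiency. These thresholds do not depend on $d$, and they are sharp for densities of gamma, Dirichlet and Wishart type. The results are local in $f$, and the estimate is not computationally practical.

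**Keywords** Convergence rate · Convex functional · Hellinger distance · Nonparametric information bound · O-minimal structure · Singular density

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with unknown density $f$ on $\mathbb R^d$, $d\ge1$. Write $\phi_f$ for the characteristic function and $f_r$ for the partial derivative with multi-index $r$. For $f$ in the Sobolev space $W_2^m$, put

$$\psi_r=(2\pi)^{-d}(-1)^m\int t^r|\phi_f(t)|^2\,dt,\qquad |r|=2m. \tag{1}$$

For smooth $f$ this equals $Ef_r(X)$. Let $\boldsymbol\psi_{2m}$ be the vector of these functionals and $\Sigma$ the covariance matrix of $(f_r(X))_{|r|=2m}$. The vector $\boldsymbol\psi_4$ determines the asymptotically optimal bandwidth matrix of a kernel density estimate (Chacón and Duong 2010).

Wu, Hsu, Chen and Yu (2014) constructed a root $n$ estimate of $\boldsymbol\psi_{2m}$ with limiting covariance $4\Sigma$. They assumed that $|\phi_f(t)|=O(|t|^{-p_0})$ with $p_0>2m+d$. Over Hölder and Sobolev classes the critical smoothness is $2m+d/4$ (Bickel and Ritov 1988; Birgé and Massart 1995; Laurent 1996; Giné and Nickl 2008). Other smoothness classes were treated by Cai and Low (2005) and Goldenshluger and Lepski (2020). Cheng (1997) dealt with a boundary in one dimension. For functionals without derivatives, Mukherjee and Sen (2018) treated monotone densities, and Berrett and Samworth (2023) allowed densities that are not bounded away from zero.

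The smoothness requirements grow with $d$, whereas the finiteness of $\Sigma$ concerns only derivatives of order $2m$. Moreover, $\Sigma$ weights these derivatives by $f$, and therefore discounts singularities at which $f$ vanishes. One would like to know when a finite bound can be attained. Ritov and Bickel (1990) showed that in general it cannot, even for $\int f^2$, and gave a positive answer for certain unions of smooth parametric models. Their counterexamples oscillate on infinitely many scales. O-minimality is a standard way to exclude such oscillation while allowing jumps, cusps and curved singular sets.

This paper has four aims. First, for every nonnegative convex functional, we show that a local two-point lower bound gives the correct exponent at every tame density, down to the rate $n^{-1/2}$ (Theorem 1). Second, we show that the same estimate is asymptotically linear under a one-sided expansion of the functional that is tight along one path (Theorem 2). Third, we deduce dimension-free moment conditions for estimating $\boldsymbol\psi_{2m}$ at bounded tame densities (Theorem 3). Fourth, we identify cases in which the conditions are necessary as well as sufficient (Theorems 4 and 5).

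For example, take $m\ge1$ and a Dirichlet density on $\mathbb R^d$ with smallest parameter $a$. The conditions for efficiency compare as follows.

| Method | Requirement | For $\boldsymbol\psi_4$ and $d=10$ |
|---|---|---|
| Wu et al. (2014) | $a>2m+d$ | $a>14$ |
| Sobolev threshold | $a>2m+d/4+1/2$ | $a>7$ |
| Theorem 4 (sharp) | $a>(4m+2)/3$ | $a>10/3$ |

Our estimate uses no knowledge of the family, the support or the singularities.

Section 2 gives the estimates and the main results, Section 3 the examples, and Section 4 the proofs.

## 2 The proposed method

Let $\mathcal D$ be the set of all densities on $\mathbb R^d$. Put $H(f,g)=\|\sqrt f-\sqrt g\|_2$ and $\|w\|_f^2=\int w^2f$. Throughout, $\theta:\mathcal D\to[0,\infty]$ is convex and not identically infinite.

The main example is $\theta_v(g)=\|\partial_v^mg\|_2^2$ for a unit vector $v$, with value $\infty$ if the distributional derivative is not in $L^2$. Powers of linear forms span the homogeneous polynomials. We may therefore fix finitely many unit vectors $v_l$ and constants $c_{rl}$ with $t^r=\sum_lc_{rl}(v_l\cdot t)^{2m}$. Then

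$$\psi_r=(-1)^m\sum_lc_{rl}\,\theta_{v_l}(f). \tag{2}$$

### 2.1 The proposed estimates

For a bounded measurable function $w$, define

$$\ell(w)=\inf_{g\in\mathcal D}\Big\{\theta(g)-\int wg\Big\}.$$

For every $f$, the mean of $\ell(w)+w(X)$ is at most $\theta(f)$. We choose $w$ so that it is nearly equal to $\theta(f)$.

Use the first $n_0=\lceil n/\log n\rceil$ observations to form the pilot density estimate $\tilde f$ of Lemma 1 below. For $\Lambda\ge1$, let $w_\Lambda$ maximize

$$\ell(w)+\int\Big(w-\frac{w^2}{2\Lambda}\Big)\tilde f\qquad\text{over }|w|\le\Lambda, \tag{3}$$

to within $1/n$. The pilot takes countably many values, so this choice raises no measurability problem.

Put $\lambda=\log n$ and $\Lambda_j=2^je^{\sqrt\lambda}$, for those $j\ge0$ with $\Lambda_j\le n^2$. Write $w_j=w_{\Lambda_j}$. Let $P_N$ be the empirical measure of the remaining $N=n-n_0$ observations, and let $\|e\|_N^2=P_Ne^2$. The estimate is

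$$\hat\theta=\max_j\Big\{\ell(w_j)+P_Nw_j-\frac{\lambda\|w_j-w_0\|_N}{\sqrt n}-\frac{\lambda^3\Lambda_j}{n}\Big\}. \tag{4}$$

We define $\hat{\boldsymbol\psi}_{2m}$ by inserting the estimates $\hat\theta_{v_l}$ in (2).

**Remark 1** Several ingredients have precedents. Donoho (1988) showed that inference on functionals like $\theta_v$ is inherently one-sided. Nguyen, Wainwright and Jordan (2010) estimated divergences through affine minorants. Laurent and Massart (2000) maximized penalized, downward biased estimates of a quadratic functional. Criterion (3) is a dual form of Moreau–Yosida regularization.

### 2.2 Main theoretical results

An o-minimal structure is a family of subsets of Euclidean spaces that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph belongs to the family.

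The globally subanalytic sets form one such structure. A larger one also contains the graph of the exponential function (see van den Dries and Miller 1996). It includes every function built in finitely many steps from algebraic operations, $\exp$, $\log$, real powers and distinctions of cases.

**Condition (T)** *The density $f$ is definable in some o-minimal structure, and $E\{|X|+f(X)\}^\kappa<\infty$ for some $\kappa>0$.*

We call such a density *tame*. Every globally subanalytic density is tame, by (O4) in Section 4.

**Lemma 1** *There is a density estimate $\tilde f$, based on $n$ observations and taking countably many values, such that $EH^2(\tilde f,f)=O(n^{-1+\varepsilon})$ for every tame $f$ and every $\varepsilon>0$.*

Every Hellinger ball contains densities with arbitrarily large $\theta_v$. We therefore measure local difficulty by alternatives at which the functional is no larger than at $f$:

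$$\mathcal N_n=\{g\in\mathcal D: H(f,g)\le n^{-1/2},\ \theta(g)\le\theta(f)\},\qquad \omega_n=\sup_{g\in\mathcal N_n}\{\theta(f)-\theta(g)\}.$$

This is a local, one-sided version of the modulus of Donoho and Liu (1991).

**Theorem 1** *Assume Condition (T) and $\theta(f)<\infty$. For every $\varepsilon>0$,*

$$\sup_{g\in\mathcal N_n}P_g\big\{|\hat\theta-\theta(g)|>n^\varepsilon(\omega_n+n^{-1/2})\big\}\to0 .$$

*Conversely, every estimate $T_n$ satisfies $\sup_{g\in\mathcal N_n}P_g\{|T_n-\theta(g)|\ge\omega_n/3\}\ge1/16$.*

For a function $\gamma$ with $\int\gamma f=0$, put $\sigma=\|\gamma\|_f$ and $D(g)=2\int\gamma\sqrt f(\sqrt g-\sqrt f)$.

**Condition (D)** *We have $\theta(f)<\infty$. There are $\eta\in(0,1]$, $C<\infty$ and $\gamma$, with $\int\gamma f=0$ and $E|\gamma(X)|^{2+\eta}<\infty$, such that:*

*(D1) $\theta(g)\ge\theta(f)+D(g)-CH^{1+\eta}(f,g)$ for all $g\in\mathcal D$.*

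*(D2) For all small $t>0$ there is $g_t\in\mathcal D$ with*

$$\big\|\sqrt{g_t}-\sqrt f+\tfrac t2\gamma\sqrt f\big\|_2\le Ct^{1+\eta},\qquad \theta(g_t)\le\theta(f)-t\sigma^2+Ct^{1+\eta}.$$

**Theorem 2** *Under Conditions (T) and (D),*

$$\hat\theta=\theta(f)+\frac1n\sum_{i=1}^n\gamma(X_i)+o_p(n^{-1/2}). \tag{5}$$

*Let $g_n$ be any densities with $H(f,g_n)=O(n^{-1/2})$. Under $g_n$, the law of $\sqrt n\{\hat\theta-\theta(f)-D(g_n)\}$ tends to $N(0,\sigma^2)$. Consequently, with $Z$ standard normal,*

$$\limsup_nP_{g_n}\big\{\sqrt n(\hat\theta-\theta(g_n))>z\big\}\le P(\sigma Z\ge z)\qquad\text{for all }z. \tag{6}$$

**Remark 2** The densities $g_n$ need not be tame, so (5) does not come from superefficiency within a small model. Tameness enters Theorem 2 only through the pilot, and any countably valued pilot with $H^2(\tilde f,f)=O_p(n^{-1+\eta/32})$ would serve. First-order corrections usually require a small second-order remainder at the pilot (see Balakrishnan, Kennedy and Wasserman 2023; Cho et al. 2024). Here $\theta(\tilde f)$ may be infinite.

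We return to $\boldsymbol\psi_{2m}$. A tame density is $C^{2m+1}$ outside a closed null set, and from now on $f_r$ denotes the classical derivative there. At these points define

$$G(x)=\sup_{0<|z|\le1}|z|^{-2m}\Big|f(x+z)-\sum_{|s|<2m}\frac{f_s(x)z^s}{s!}\Big|.$$

This is an envelope for the quotients that define the derivatives of order $2m$. In particular, $|f_r|\le CG$ for $|r|=2m$.

**Theorem 3** *Let $d\ge1$ and $m\ge0$. Suppose that $f$ is bounded and tame, and that $EG^q(X)<\infty$ for some $q>1$. Then $f\in W_2^m$ and $\psi_r=Ef_r(X)$, and the following hold.*

*(i) If $q\le2$, then $\hat{\boldsymbol\psi}_{2m}-\boldsymbol\psi_{2m}=O_p(n^{-1+1/q+\varepsilon})$ for every $\varepsilon>0$.*

*(ii) If $q>2$, or if $q=2$ and $f$ is globally subanalytic, then every $\theta_v$ satisfies Condition (D), and*

$$\hat\psi_r=\psi_r+\frac2n\sum_{i=1}^n\{f_r(X_i)-\psi_r\}+o_p(n^{-1/2}).$$

*Hence $\sqrt n(\hat{\boldsymbol\psi}_{2m}-\boldsymbol\psi_{2m})\to N(0,4\Sigma)$ in law, and the estimate is asymptotically efficient.*

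Efficiency is meant in the sense of the convolution theorem. It refers to the paths $f(1+t\zeta)$, where $\zeta$ is centred under $f$, smooth, and bounded together with its derivatives.

**Remark 3** Up to $n^\varepsilon$, the rate in (i) is that of a sample mean with a finite $q$th moment. Part (ii) confirms, for regular estimates and at these densities, the covariance bound conjectured by Wu et al. (2014, Remark 3). Their class also contains densities that are not tame, which Theorem 3 does not cover. Our constants depend on $f$, and we do not claim that the condition on $G$ is necessary for every tame density.

## 3 Examples

The pilot searches over very large nets, so we give exact examples in place of simulations. Consider

$$f(x)=e^{-Q_0(x)}\prod_{i=1}^k|Q_i(x)|^{\alpha_i}\,1_\Omega(x). \tag{7}$$

Here the $Q_i$ are polynomials, $\Omega$ is a union of components of $\{Q_1\cdots Q_k\neq0\}$, and $Q_0(x)\ge c|x|-C$ on $\Omega$ for some $c>0$. Put $\alpha=\min_i\alpha_i$.

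We assume that a factor $Q_i$ with $\alpha_i=\alpha$ defines a face of $\Omega$. This means that $Q_i$ vanishes at a point $x_0$ where $\nabla Q_i\ne0$ and the other factors do not vanish, and that near $x_0$ the set $\Omega$ is exactly one side of $\{Q_i=0\}$.

Dirichlet and Wishart densities have this form. So does McKay's bivariate gamma density, the example in Remark 2 of Wu et al. (2014).

**Theorem 4** *Let $f$ be as above, with $m\ge1$ and $\alpha>m-1/2$.*

*(i) If $\alpha>(4m-1)/3$, the conclusions of Theorem 3(ii) hold.*

*(ii) If $\alpha\le(4m-1)/3$, put $\nu=(2\alpha+1-2m)/(\alpha+1)$. Then $\hat{\boldsymbol\psi}_{2m}-\boldsymbol\psi_{2m}=O_p(n^{-\nu+\varepsilon})$ for every $\varepsilon>0$. If $v$ is not tangent to the face at $x_0$, then $\omega_n\ge cn^{-\nu}$ for $\theta_v$ and large $n$. Moreover, no estimate of $\theta_v$ satisfies both (5) and (6), for any centred $\gamma\in L^2(f)$.*

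**Remark 4** The envelope $G$ cannot be replaced by the classical derivatives. For $f\propto(1-x^2)_+^2$ on $\mathbb R$, the variable $f^{(4)}(X)$ is constant. Nevertheless the local minimax rate for $\int(f'')^2$ is $n^{-1/3+o(1)}$.

For two functionals we obtain a complete answer over all globally subanalytic densities, bounded or not.

**Theorem 5** *Let $\theta(g)$ be either $\int g^2$ or the Fisher information $4\|\partial_v\sqrt g\|_2^2$. Let $f$ be globally subanalytic, with $\theta(f)<\infty$. The estimate $\hat\theta$ is asymptotically efficient if $f\in L^3$ in the first case, and if $\partial_v^2\sqrt f\in L^2$ as a distribution in the second. Otherwise $\sqrt n\,\omega_n\to\infty$, so no estimate is root $n$ consistent uniformly over $\mathcal N_n$.*

## 4 Proofs

Positive constants $c$ and $C$ may depend on $f$ and may change between lines. We use four facts about definable sets. For the first two, see van den Dries and Miller (1996).

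**(O1)** For each $k$, a definable function is $C^k$ outside a closed definable null set, and its derivatives are definable. The boundary of a definable subset of $\mathbb R^p$ has dimension less than $p$.

**(O2)** In a definable family of subsets of $\mathbb R$, the number of components is bounded. In a definable family of functions on $\mathbb R$, the number of monotone pieces is bounded.

**(O3)** For each $k$, a bounded definable set of dimension $p$ is the union of the images of finitely many maps on $(0,1)^p$ with bounded derivatives up to order $k$. This is the Yomdin–Gromov theorem in the form proved by Pila and Wilkie (2006).

**(O4)** Let the density $f$ and the function $V\ge0$ be globally subanalytic. Then $V(X)$ has a finite moment of some positive order. If $EV^2(X)<\infty$, then $EV^q(X)<\infty$ for some $q>2$.

To see (O4), note that $P\{V(X)>t\}$ is the volume of $\{(x,y):0<y<f(x),\,V(x)>t\}$. By Comte, Lion and Rolin (2000), such a volume is a polynomial in globally subanalytic functions of $t$ and their logarithms. By Puiseux expansion, it either vanishes for large $t$ or is asymptotic to $ct^{-a}(\log t)^k$ with an integer $k\ge0$. Since it tends to zero, $a>0$. A finite second moment forces $a>2$.

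The identity $g-f=2\sqrt f(\sqrt g-\sqrt f)+(\sqrt g-\sqrt f)^2$ and the triangle inequality give, with $H=H(f,g)$,

$$\int|e||g-f|\le2\|e\|_fH+\|e\|_\infty H^2,\qquad \big|\|e\|_g-\|e\|_f\big|\le\|e\|_\infty H, \tag{8}$$

$$\Big|\int w(g-f)-D(g)\Big|\le2\|w-\gamma\|_fH+\|w\|_\infty H^2. \tag{9}$$

*Proof of Lemma 1* We use the following result of Birgé (2006). Given countably many densities $g$, with weights $\Delta(g)\ge1$ satisfying $\sum e^{-\Delta(g)}\le1$, there is an estimate with values among them such that, for every $f$,

$$EH^2(\tilde f,f)\le C\inf_g\{H^2(f,g)+\Delta(g)/n\}. \tag{10}$$

Let $\pi:\mathbb R^{d+1}\to(-1,1)^{d+1}$ apply $u\mapsto u/(1+|u|)$ to each coordinate. For positive integers $k,M,i,j$, put $\delta=2^{-i}$ and $R=2^j$. Choose a uniform $\delta$-net of the maps $(0,1)^{d+1}\to\mathbb R^{d+1}$ with $C^k$ norm at most $M$. It can be chosen with logarithmic size at most $C_{k,M}\delta^{-(d+1)/k}$ (Kolmogorov and Tikhomirov 1961).

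For each $M$-tuple from the net, let $A'$ be the closed $\delta$-neighbourhood of the union of the images. Put $S'=\pi^{-1}(A')\cap[-R,R]^{d+1}$. If $S'$ has positive volume, include the density $g$ of the first $d$ coordinates of a uniform point in $S'$. Give it the weight $k+M+i+j+M\log(\text{size of the net})$. These weights are admissible, and the family does not depend on $f$.

Now let $f$ be tame, and put $S=\{(x,y):0<y<f(x)\}$ and $A=\pi(S)$. The volume of $S$ outside $[-R,R]^{d+1}$ is at most $CR^{-\kappa}$. By (O1) and (O3), the $2\delta$-neighbourhood of $\partial A$ has volume at most $C\delta$.

Fix $k$. By (O3), there is an $M$ such that, for every $\delta$, some $A'$ contains $A$ and lies within distance $2\delta$ of $A$. For the corresponding $g$,

$$H^2(f,g)\le\|f-g\|_1\le2\operatorname{vol}(S\triangle S')\le C(R^{-\kappa}+R^{2d+2}\delta).$$

Take $R\asymp n^{1/\kappa}$ and $\delta\asymp n^{-1}R^{-2d-2}$. Then $H^2(f,g)\le C/n$ and $\Delta(g)=O(n^{b/k})$, where $b$ does not depend on $k$. Since $k$ is arbitrary, (10) proves the lemma. □

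The next lemma converts a local lower bound into a global affine minorant. Related duality arguments for linear functionals appear in Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019).

**Lemma 2** *Let $\vartheta:\mathcal D\to(-\infty,\infty]$ be convex and finite at $f$. Let $h,\tau>0$, and suppose that $\vartheta(g)\ge\vartheta(f)-\tau$ whenever $H(f,g)\le h$. Then there is a function $e$ with $\|e\|_\infty\le\tau/h^2$ and $\|e\|_f\le\tau/h$ such that*

$$\vartheta(g)\ge\vartheta(f)+\int e(g-f)-\tau\qquad\text{for all }g\in\mathcal D.$$

*Proof of Lemma 2* The set $W$ of functions satisfying the two norm bounds is convex and weak\* compact in $L^\infty$. Put

$$\Phi(g)=\vartheta(g)-\vartheta(f)+\max_{e\in W}\int e(f-g).$$

Then $\Phi$ is convex, $\Phi(f)=0$, and $\Phi(g)\ge-\tau$ if $H(f,g)\le h$.

Suppose that $H(f,g)=h$. Then $V^2:=\int(f-g)^2/(f+g)\ge h^2$, where $0/0=0$. Hence $e=\tau(hV)^{-1}(f-g)/(f+g)$ belongs to $W$, and $\int e(f-g)=\tau V/h\ge\tau$. Thus $\Phi(g)\ge0$.

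If $H(f,g)>h$, the segment from $f$ to $g$ contains a density at distance exactly $h$ from $f$. Convexity then gives $\Phi(g)\ge0$.

Therefore $\inf\Phi\ge-\tau$. The expression defining $\Phi$ is affine and weak\* continuous in $e$, and convex in $g$ on $\{\vartheta<\infty\}$. The minimax theorem of Fan (1953) allows us to interchange the infimum and the maximum. □

Write

$$B(w)=\theta(f)-\ell(w)-\int wf\ \ge0,\qquad \rho^2=H^2(\tilde f,f)+1/n.$$

**Lemma 3** *(i) Let $\theta(f)<\infty$, $\tau=\omega_n+n^{-1/2}$ and $n\tau\le\Lambda\le2n\tau$. Then*

$$B(w_\Lambda)+\|w_\Lambda\|_f^2/\Lambda\le Cn\rho^2\tau .$$

*(ii) Assume Condition (D) and put $a=\eta/4$. For all large $\Lambda$,*

$$B(w_\Lambda)+\|w_\Lambda-\gamma\|_f^2/\Lambda\le C(\Lambda^{-1-a}+\Lambda\rho^2).$$

*Proof of Lemma 3* The map $y\mapsto y-y^2/(2\Lambda)$ is 2-Lipschitz on $[-\Lambda,\Lambda]$. Compare $w_\Lambda$ in (3) with any $w$ satisfying $|w|\le\Lambda$, and use (8) to replace $\tilde f$ by $f$. This gives

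$$B(w_\Lambda)+\frac{\|w_\Lambda\|_f^2}{2\Lambda}\le B(w)+\frac{\|w\|_f^2}{2\Lambda}+4\rho\|w_\Lambda-w\|_f+5\Lambda\rho^2. \tag{11}$$

For (i), apply Lemma 2 to $\theta$ with $h=n^{-1/2}$. It gives $w$ with $|w|\le n\tau$, $\|w\|_f\le\sqrt n\,\tau$ and $B(w)\le\tau$. Insert this in (11), and use $4\rho y\le y^2/(4\Lambda)+16\Lambda\rho^2$ for $y=\|w_\Lambda\|_f$ and $y=\|w\|_f$.

For (ii), put $h=1/\Lambda$ and $\bar\gamma=\gamma1\{|\gamma|\le\Lambda^{1/2}\}$. Then $\|\bar\gamma-\gamma\|_f\le C\Lambda^{-a}$. By (D1) and (9), Lemma 2 applies to $\vartheta(g)=\theta(g)-\int\bar\gamma g$ with $\tau=C\Lambda^{-1-a}$. For large $\Lambda$, the function $w=\bar\gamma+e$ therefore satisfies

$$|w|\le\Lambda,\qquad\|w-\gamma\|_f\le C\Lambda^{-a},\qquad B(w)\le C\Lambda^{-1-a}.$$

Put $y=\|w_\Lambda-\gamma\|_f$. The right side of (11) is then at most

$$\frac{\sigma^2}{2\Lambda}+4\rho y+C(\Lambda^{-1-a}+\Lambda\rho^2). \tag{12}$$

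To bound the left side, take $t=2/\Lambda$ in (D2). By the definition of $\ell$,

$$B(w_\Lambda)\ge\theta(f)-\theta(g_t)+\int w_\Lambda(g_t-f).$$

Let $R=\sqrt{g_t}-\sqrt f+\frac t2\gamma\sqrt f$, so that $\|R\|_2\le Ct^{1+\eta}$. We have

$$|g_t-f+t\gamma f|\le2\sqrt f|R|+t^2\gamma^2f+2R^2 .$$

Splitting at $|\gamma|=\Lambda^{1/2}$ gives $\int|w_\Lambda|\gamma^2f\le\Lambda^{1/2}\sigma\|w_\Lambda\|_f+C\Lambda^{1-\eta/2}$. Consequently

$$B(w_\Lambda)\ge\frac2\Lambda\int(\gamma-w_\Lambda)\gamma f-C\Lambda^{-1-a}(1+y).$$

Apply this to one half of $B(w_\Lambda)$. Since $\|w_\Lambda\|_f^2=\sigma^2+2\int(w_\Lambda-\gamma)\gamma f+y^2$, the cross terms cancel, and the left side of (11) is at least

$$\tfrac12B(w_\Lambda)+\frac{\sigma^2+y^2}{2\Lambda}-C\Lambda^{-1-a}(1+y).$$

Compare this with (12), and absorb the terms linear in $y$ into $y^2/(4\Lambda)$. This proves (ii). □

**Lemma 4** *Let $\theta(f)<\infty$, and let the data be drawn from $g_n$, where $H(f,g_n)=O(n^{-1/2})$. With probability tending to one,*

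$$0\le\theta(f)+(P_N-P_f)w_0-\hat\theta\le\min_j\Big\{B(w_j)+\frac{2\lambda\|w_j-w_0\|_f}{\sqrt n}+\frac{4\lambda^3\Lambda_j}n\Big\}. \tag{13}$$

*Proof of Lemma 4* Condition on the pilot and put $e_j=w_j-w_0$, so that $|e_j|\le2\Lambda_j$. Then

$$E\{(P_N-P_{g_n})e_j\}^2\le\|e_j\|_{g_n}^2/N,\qquad E(\|e_j\|_N-\|e_j\|_{g_n})^2\le4\Lambda_j^2/N.$$

The second bound uses $|x-y|\le|x^2-y^2|/y$. There are $O(\lambda)$ indices $j$. Chebyshev's inequality and (8) therefore show that, with probability $1-O(1/\lambda)$, for all $j$,

$$\big|\|e_j\|_N-\|e_j\|_f\big|\le\frac{\lambda\Lambda_j}{\sqrt n},\qquad|(P_N-P_f)e_j|\le\frac{\lambda\|e_j\|_f}{\sqrt n}+\frac{\lambda^2\Lambda_j}n .$$

Let $\pi_j$ be the sum of the two penalties in (4). On this event, for large $n$,

$$|(P_N-P_f)e_j|\le\pi_j\le\lambda\|e_j\|_f/\sqrt n+2\lambda^3\Lambda_j/n.$$

The $j$th term of (4) equals $\theta(f)+(P_N-P_f)w_0-B(w_j)+(P_N-P_f)e_j-\pi_j$. This gives (13). □

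*Proof of Theorem 1* Take any sequence $g_n\in\mathcal N_n$. Since $n_0H^2(f,g_n)\to0$, the total variation distance between the laws of the pilot sample under $f$ and under $g_n$ tends to zero. By Lemma 1, $n\rho^2=O_p(n^\varepsilon)$ for every $\varepsilon>0$.

Put $\tau=\omega_n+n^{-1/2}$. Since $\sqrt n\le n\tau\le n(\theta(f)+1)$, some $\Lambda_j$ lies in $[n\tau,2n\tau]$ for large $n$. Also $|w_0|\le\Lambda_0=n^{o(1)}$. By Lemma 3(i), the right side of (13) is $O_p(n^\varepsilon\tau)$ for every $\varepsilon>0$. Finally, $(P_N-P_f)w_0=O_p(\Lambda_0n^{-1/2})$ and $|\theta(g_n)-\theta(f)|\le\tau$. This proves the upper bound.

For the lower bound, choose $g\in\mathcal N_n$ with $\theta(f)-\theta(g)\ge2\omega_n/3$. The two product laws have Hellinger affinity at least $(1-1/(2n))^n\ge1/2$. The error probabilities of any test between them therefore sum to at least $1/8$. Apply this to the test that accepts $f$ when $|T_n-\theta(f)|<\omega_n/3$. □

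*Proof of Theorem 2* As in the preceding proof, $\rho^2=O_p(n^{-1+a/8})$ under $g_n$. Choose $j$ with $\Lambda_j\asymp n^{1/2-a/4}$. Since $(1/2-a/4)(1+a)>1/2$, Lemma 3(ii) gives

$$B(w_j)=o_p(n^{-1/2}),\qquad\|w_j-\gamma\|_f+\|w_0-\gamma\|_f=o_p(1/\lambda).$$

By (13), $\hat\theta=\theta(f)+(P_N-P_f)w_0+o_p(n^{-1/2})$.

When $g_n=f$, a conditional variance bound lets us replace $w_0$ by $\gamma$. Since $n_0/n\to0$, (5) follows.

For general $g_n$, (9) gives $(P_{g_n}-P_f)w_0=D(g_n)+o_p(n^{-1/2})$. By (8), the variance of $w_0$ under $g_n$ tends to $\sigma^2$ in probability. Since $\|w_0\|_\infty=o(\sqrt n)$, the Lindeberg theorem applies conditionally to $\sqrt n(P_N-P_{g_n})w_0$. This proves the normal limit, and (D1) then gives (6). □

The next lemma reduces (D2) to a bound for smooth multiplicative perturbations.

**Lemma 5** *Let $f$ be tame with $\theta(f)<\infty$. Let $\gamma$ be centred, definable in the same structure as $f$, and in $L^q(f)$ for some $q>2$. Assume (D1). Suppose also that, for some $k$,*

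$$\theta(g)\le\theta(f)+D(g)+CH^{1+\eta}(f,g)+C\|u\|_{C^k}^2 \tag{14}$$

*for all densities $g=f(1+u)$ with $\|u\|_{C^k}\le1/2$. Then Condition (D) holds, possibly with a smaller $\eta$. Moreover, $\theta$ has gradient $\gamma$ along the paths $f(1+t\zeta)$.*

*Proof of Lemma 5* Put $\gamma_K=\gamma1\{|\gamma|\le K,\ |x|\le K\}$. Hölder's inequality gives $\|\gamma_K-\gamma\|_f\le CK^{-c}$. By (O2), the variation of $\gamma_K$ on each coordinate line is at most $CK$. Its mollification $\zeta$ at scale $\delta\le1$ therefore satisfies

$$\|\zeta-\gamma_K\|_1\le CK^d\delta,\qquad\|\zeta\|_{C^k}\le CK\delta^{-k}.$$

Splitting according to whether $f\le M$, we obtain

$$\|\zeta-\gamma_K\|_f^2\le CMK^{d+1}\delta+CK^2M^{-\kappa}.$$

Take $M$, and then $1/\delta$, to be sufficiently large powers of $K$. Then take $K$ to be a sufficiently small power of $1/t$. After centring $\zeta$, we have $\|\zeta\|_{C^k}\le Ct^{-1/4}$ and $\|\zeta-\gamma\|_f\le Ct^c$.

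Put $g_t=f(1-t\zeta)$. Then $\sqrt{g_t}=\sqrt f\{1-t\zeta/2+O(t^{3/2})\}$ uniformly. This is the first part of (D2), and it gives $D(g_t)=-t\sigma^2+O(t^{1+c})$. The second part follows from (14). For fixed $\zeta$, (D1) and (14) together give the assertion about the gradient. □

**Lemma 6** *Let $f$ be bounded and tame, and let $0<\delta<1$. Outside a set of probability at most $C\delta^c$, every $x$ has the following property: on $x+[-\delta,\delta]^d$, the density is $C^{2m+1}$ and its derivatives of order $2m+1$ are bounded by $C\delta^{-1/2}$.*

*Proof of Lemma 6* Put $k=2m+1$, and let $Z_0$ be the null set in (O1). Choose finitely many directions $v$ such that the operators $\partial_v^k$ span all derivatives of order $k$. Let $Z_v=\{x\notin Z_0:|\partial_v^kf(x)|>\delta^{-1/2}\}$.

By (O2), each line parallel to $v$ meets $Z_v$ in a bounded number of intervals. On each interval $\partial_v^kf$ has constant sign. Taking a $k$th difference of the bounded function $f$ shows that the interval has length at most $C\delta^{1/(2k)}$. For $R\ge1$, the part of $Z_0\cup\bigcup_vZ_v$ in $[-2R,2R]^d$ thus has volume at most $CR^{d-1}\delta^{1/(2k)}$.

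Enlarge this set by $[-\delta,\delta]$ in each coordinate in turn. By (O2), each step adds at most $CR^{d-1}\delta$ to its volume. The exceptional probability is therefore at most $CR^{d-1}\delta^{1/(2k)}+CR^{-\kappa}$. Take $R$ to be a small power of $1/\delta$. □

**Lemma 7** *Under the assumptions of Theorem 3, $f\in W_2^m$ and $\psi_r=Ef_r(X)$. For every $K\ge2$ there is $F\in W_2^m\cap C^{2m}$ such that, with $L=\log K$ and $|r|=2m$,*

$$\|f-F\|_{W_2^m}^2\le CLK^{1-q},\qquad\|F_r\|_\infty\le CLK. \tag{15}$$

*If $q\le2$, then $\|F_r\|_f\le CLK^{1-q/2}$. If $q>2$, then $\|F_r-f_r\|_f\le CLK^{1-q/2}$.*

*Proof of Lemma 7* Use compactly supported orthonormal wavelets $\varphi_\mu$ of class $C^{2m+1}$ that annihilate polynomials of degree at most $2m$ (Meyer 1992). A wavelet at level $j\ge0$ is supported in a cube $I_\mu$ of side $C2^{-j}$, and the cubes at one level have bounded overlap. Put

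$$\beta_\mu=\int f\varphi_\mu,\qquad b_\mu=2^{j(2m+d/2)}|\beta_\mu|,\qquad G_j(x)=\max\{b_\mu:\mu\text{ at level }j,\ x\in I_\mu\}.$$

The derivatives of order $2m$ of $\beta_\mu\varphi_\mu$ are bounded by $Cb_\mu1_{I_\mu}$. Because $f\ge0$, we also have $|\beta_\mu|\le C2^{jd/2}P(X\in I_\mu)$. Hence

$$2^{2jm}\beta_\mu^2\le Cb_\mu P(X\in I_\mu). \tag{16}$$

This inequality converts Sobolev norms into expectations under $f$.

Subtracting the Taylor polynomial at $x$ from $f$ shows that $G_j\le C(1+G)$ almost everywhere. The finitely many levels whose cubes have diameter greater than one are covered by the boundedness of $f$. By Lemma 6 and the vanishing moments, $G_j\le C2^{-j/2}$ outside a set of probability $C2^{-cj}$. Hölder's inequality gives

$$\|G_j\|_{L^p(f)}\le C_p2^{-c_pj},\qquad1\le p<q, \tag{17}$$

with $c_p>0$.

Let $f^J$ consist of the scaling function part of the expansion and the levels $j<J$. By (16), (17) and the wavelet characterization of $W_2^m$, we have $f^J\to f$ in $W_2^m$. The projections reproduce polynomials of degree at most $2m$, so $f_r^J\to f_r$ wherever $f$ is locally $C^{2m+1}$. By (17), this convergence is geometric in $L^p(f)$ for $p<q$. In particular, $\psi_r=\lim_J\int f^J_rf=Ef_r(X)$.

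Take $J=\lceil AL\rceil$ with $A$ a large constant. Obtain $F$ from $f^J$ by deleting the terms with $b_\mu>K$. By (16) and (17),

$$\|f-F\|_{W_2^m}^2\le C\sum_{j<J}E[G_j1\{G_j>K\}]+C\sum_{j\ge J}EG_j\le CLK^{1-q}.$$

Also $|F_r|\le CL\min(1+G,K)$. This gives the uniform bound and the bound for $q\le2$. For $q>2$,

$$\|F_r-f_r\|_f\le C\sum_{j<J}\|G_j1\{G_j>K\}\|_f+\|f_r^J-f_r\|_f\le CLK^{1-q/2}.\qquad\square$$

*Proof of Theorem 3* Take $F$ from Lemma 7 and put $w=2(-1)^m\partial_v^{2m}F$. If $\theta_v(g)<\infty$, then

$$2\int\partial_v^mF\,\partial_v^m(g-f)=\int w(g-f).$$

Indeed, this holds for finite subsums of the expansion of $F$. These converge in $W_2^m$, and their derivatives of order $2m$ converge boundedly. Expanding the square in $\theta_v(g)$ and using (15) now gives

$$-CLK^{1-q}\le\theta_v(g)-\theta_v(f)-\int w(g-f)\le CLK^{1-q}+2\|\partial_v^m(g-f)\|_2^2. \tag{18}$$

Suppose that $q\le2$, and take $K=2+n^{1/q}$. By (8), (18) and Lemma 7,

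$$\omega_n\le CL(K^{1-q}+K^{1-q/2}n^{-1/2}+K/n)\le Cn^{-1+1/q}\log n .$$

Theorem 1 and (2) prove (i).

If $f$ is globally subanalytic, so is $G$. By (O4), we may therefore assume $q>2$ in (ii). Let $\gamma$ be $2(-1)^m\partial_v^{2m}f$ minus its mean. Subtract the same constant from $w$, which leaves (18) unchanged. For $g\neq f$, put $H=H(f,g)$ and $K=2+H^{-2/q}$. By (9), (18) and Lemma 7, for any $0<\eta<1-2/q$,

$$-CH^{1+\eta}\le\theta_v(g)-\theta_v(f)-D(g)\le CH^{1+\eta}+2\|\partial_v^m(g-f)\|_2^2. \tag{19}$$

The left inequality is (D1). The right inequality implies (14), because $\|\partial_v^m(fu)\|_2\le C\|f\|_{W_2^m}\|u\|_{C^m}$. Lemma 5, Theorem 2 and (2) give the linear expansion and the normal limit.

By Lemma 5, $\psi_r$ has gradient $2(f_r-\psi_r)$ along the paths $f(1+t\zeta)$. Their scores form a dense linear subspace of the centred functions in $L^2(f)$. The convolution theorem and its efficiency criterion (van der Vaart 1998, Section 25.3) complete the proof. □

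*Proof of Theorem 4* The density (7) is bounded and tame. We first bound $G$. Put $\alpha'=\min(\alpha,2m)$, let $M$ denote factors of the form $C(1+|x|)^C$, and define

$$R(x)=\min\Big\{1,\ \min_{i\ge1,\ s\ne0}\big|Q_i(x)/\partial^sQ_i(x)\big|^{1/|s|}\Big\},\qquad x\in\Omega .$$

On a ball of radius $cR(x)$ about $x$, Taylor's formula shows that each $Q_i$ stays within a factor two of $Q_i(x)$, and that $|\partial^sQ_i|\le C|Q_i(x)|R^{-|s|}$. Moreover, some $i$ has $|Q_i(x)|\le MR$. It follows that $|f_s|\le MR^{\alpha'-|s|}$ on this ball for $|s|\le2m$, and that

$$f(x)\le Me^{-c|x|}R^{\alpha'},\qquad f(x+z)\le M(R+|z|)^{\alpha'}\quad\text{for }|z|\le1.$$

In the definition of $G$, use Taylor's formula for $|z|\le cR$, and bound each term separately for larger $|z|$. This gives $G(x)\le MR^{\alpha'-2m}$.

Suppose that $R(x)<\delta\le1$. Passing from $Q_i$ to $\partial^sQ_i$ one derivative at a time shows that $|Q(x)|<\delta|\partial_lQ(x)|$ for some $l$ and some derivative $Q$ of some $Q_i$. On a coordinate line, this inequality confines $x$ to within $\delta\deg Q$ of a complex root of the restriction of $Q$. Hence $\{R<\delta\}$ has volume at most $C\delta$ in every unit cube.

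We conclude that $EG^q(X)<\infty$ whenever $q(2m-\alpha')<\alpha'+1$. Theorem 3 now gives (i) and the upper bound in (ii).

For the lower bounds, write $f=WQ_+^\alpha$ near $x_0$, with $W$ smooth and positive. Put $Y(y)=y_+^\alpha$. We claim that there is $U\in C_c^\infty(\mathbb R)$ with

$$Y+U\ge0,\qquad2A_1+A_2<0,\qquad\text{where } A_1=\int Y^{(m)}U^{(m)},\quad A_2=\int(U^{(m)})^2.$$

It suffices to find $U$ with $A_1<0$ that is either nonnegative or supported in $(0,\infty)$, and then to multiply it by a small constant.

If $\alpha$ is not an integer, $Y^{(2m)}$ does not vanish on $(0,\infty)$, and we take $U$ supported there. If $\alpha$ is an integer, $A_1$ is a nonzero multiple of $U^{(j)}(0)$, where $j=2m-1-\alpha\ge0$. For $j\ge1$, a nonnegative $U$ with $U(0)>0$ can give either sign. For $j=0$, the bound on $\alpha$ forces $m=\alpha=1$, and then $A_1=-U(0)$. This proves the claim.

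Let $0\le\chi\le1$ be a smooth cutoff near $x_0$ with $\chi(x_0)=1$, and put $u=\chi W\delta^\alpha U(Q/\delta)$. Then $f+u\ge0$ and $\|u\|_1\le C\delta^{\alpha+1}$. On the support of $u$, up to errors $O(\delta^{\alpha-m+1})$,

$$\partial_v^mf=W(\partial_vQ)^m\delta^{\alpha-m}Y^{(m)}(Q/\delta),\qquad\partial_v^mu=\chi W(\partial_vQ)^m\delta^{\alpha-m}U^{(m)}(Q/\delta).$$

The coarea formula gives

$$\|\partial_v^m(f+u)\|_2^2-\theta_v(f)=\delta^{2\alpha+1-2m}\Big\{\int_{Q=0}\frac{W^2(\partial_vQ)^{2m}}{|\nabla Q|}(2A_1\chi+A_2\chi^2)\,dS+o(1)\Big\}.$$

The surface integral is negative. Take $\delta=cn^{-1/(\alpha+1)}$ with $c$ small, and let $g_n$ be $f+u$ normalized. Normalization changes the functional by $O(\delta^{\alpha+1})$, which is negligible because $\alpha<2m$. Hence $g_n\in\mathcal N_n$ and $\theta_v(f)-\theta_v(g_n)\ge bn^{-\nu}$ for some $b>0$. This proves the bound on $\omega_n$.

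Finally, let $T_n$ satisfy (5). Let $E_n$ be the event that no observation lies in the support $S_n$ of $u$. Since $S_n$ has probability $O(1/n)$ under both $f$ and $g_n$, the event $E_n$ has probability at least $c$ under both. The two conditional laws of the sample given $E_n$ coincide.

By the Cauchy–Schwarz inequality, $\int_{S_n}\gamma f=o(n^{-1/2})$. So, conditionally on $E_n$, the law of $\sqrt n\{T_n-\theta_v(f)\}$ tends to $N(0,\sigma^2)$. Since $\nu\le1/2$,

$$\liminf_nP_{g_n}\{\sqrt n(T_n-\theta_v(g_n))>z\}\ge cP(\sigma Z>z-b).$$

This contradicts (6) for large $z$ if $\sigma>0$, and for $z=b/2$ if $\sigma=0$. □

*Proof of Theorem 5* First let $\theta(g)=\int g^2$. If $f\in L^3$, then (O4) gives $Ef^q(X)<\infty$ for some $q>2$. The function $F=\min(f,K)$ satisfies the bounds of Lemma 7 with $m=0$. Thus (19) holds, and efficiency follows as in Theorem 3.

If $f\notin L^3$, let $\zeta$ be $\min(f,K)$ minus its mean, and put $g_t=f(1-t\zeta)$. The variables $\min(f(X),K)$ and $(f(X)-K)_+$ have nonnegative covariance. Hence, as $t\downarrow0$,

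$$\theta(f)-\theta(g_t)\ge2t\|\zeta\|_f^2-O(t^2),\qquad H(f,g_t)\sim t\|\zeta\|_f/2.$$

Therefore $\liminf\sqrt n\,\omega_n\ge4\|\zeta\|_f$, which tends to infinity with $K$.

Now let $\theta$ be the Fisher information, which is convex, and put $s=\sqrt f$. If $\partial_v^2s\in L^2$, then whenever $\theta(g)<\infty$,

$$\theta(g)-\theta(f)=-8\int\partial_v^2s\,(\sqrt g-s)+4\|\partial_v(\sqrt g-s)\|_2^2 .$$

By (O1), $\partial_v^2s=0$ almost everywhere on $\{s=0\}$. Let $\gamma$ be $-4\partial_v^2s/s$, set to zero on $\{s=0\}$, minus its mean. The first term on the right is then $D(g)+O(H^2)$, which proves (D1). For $g=f(1+u)$, the second term is at most $C\|u\|_{C^1}^2$, which proves (14). By (O4), $\gamma\in L^q(f)$ for some $q>2$. Lemma 5 and Theorem 2 give efficiency.

If $\partial_v^2s\notin L^2$, there are $\xi\in C_c^\infty$ with $\|\xi\|_2=1$ and with $\int\partial_vs\,\partial_v\xi$ arbitrarily large. Take $g_t\propto(s-t\xi)^2$. Then $H(f,g_t)\le2t$ and $\theta(g_t)\le4\|\partial_v(s-t\xi)\|_2^2/(1-t)^2$. Hence

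$$\liminf_n\sqrt n\,\omega_n\ge4\int\partial_vs\,\partial_v\xi-\theta(f),$$

and the right side is arbitrarily large. In both cases the final assertion follows from the lower bound in Theorem 1. □
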